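# Unanimous In-N-Out: Harmless Pre-Training for Classification under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that pre-training on auxiliary information has recovered the exact $k$-dimensional representation through which a label depends on a $d$-dimensional input. For linear regression, Xie et al. (2021) proved that using this representation is *harmless*: under no covariate shift does it increase the expected risk. We ask whether any algorithm has this guarantee when the label in their model is replaced by its sign.

We show that (i) for $k\ge2$, a harmless learner that sees only the pre-trained map and the input–label pairs has exactly the risk of the baseline. We also show that (ii) with noiseless labels and $k\ge3$, a learner that beats the $d/n$ rate of an accurate baseline must, under some shift, raise its error from $o(1)$ to $1-o(1)$.

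Using the auxiliary information as a training input as well restores the guarantee. We introduce Unanimous In-N-Out, which is harmless against every baseline. When an $m$-dimensional latent variable revealed by the auxiliary information flips each label with at least constant probability, its excess risk is $O((k+m)^{3/2}/n)$ for every input density. The exponent $3/2$ is optimal.

## 1 Introduction

Replacing a model by a pre-trained one is easiest to justify when no test population can be worse off. Xie et al. (2021) give such a guarantee in multi-task linear regression. Their aux-outputs model learns features $w$ by predicting auxiliary information $z$ from the input $x$, and then regresses the target on $w$. Their Theorem 1 says that it is at least as good as the baseline regression on $x$ under every covariate shift. Their In-N-Out algorithm adds self-training from a teacher that takes $z$ as an input, and their Theorem 2 shows a further gain when the noise is small.

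The experiments in that paper are all classification tasks. Can a classifier, trained in any way, benefit from a perfect pre-trained representation without being worse under some shift? We keep the graphical model of Xie et al., threshold the target, and allow arbitrary learning algorithms.

For pre-training alone the answer is no. A harmless aux-outputs learner has the same risk as its baseline in every problem (Theorem 1). The conflict is severe when labels are noiseless. A learner that improves on the order of the baseline's worst-case error must then be almost always wrong on a population where the baseline is almost always right (Theorem 2).

The answer changes when $z$ explains the label noise and is also used as a training input. We run In-N-Out with *all* teachers that fit the labeled data, and overrule the baseline only where their students agree. Rules of this kind are classical, and for linear classifiers they generally have no distribution-free guarantee. Here the latent variable behind $z$ perturbs each training constraint at random. We show that this suffices for excess risk $O((k+m)^{3/2}/n)$, with no dependence on $d$ or on the shape of the input distribution (Theorem 3). For $m\le k$ and constant label noise, a matching lower bound holds against a rate-optimal baseline (Theorem 4).

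In regression, the unconditional guarantee comes from using $z$ as an output. In classification it comes from also using $z$ as an input.

## 2 Setup

Let $x\in\mathbb R^d$ be the input and $u\in\mathbb R^m$ a latent variable, with $m\geq 1$. The features, auxiliary information and label are
$$w=Bx\in\mathbb R^k,\qquad z=Aw+Cu,\qquad y=\operatorname{sign}(\theta_w^\top w+\theta_u^\top u).$$
Here $A$ and $B$ have rank $k$, $C$ has rank $m$, $(\theta_w,\theta_u)\ne0$, and $\operatorname{sign}(0)$ is a fair coin. Section 6 discusses additional independent noise.

**Data.** In-distribution, $x\sim P_x$ has a bounded density and finite covariance, and $u\sim N(0,I_m)$ is independent of $x$. A *setting* is $\mathcal S=(A,B,C,\theta_w,\theta_u,P_x)$. It is *noiseless* if $\theta_u=0$. There are $n$ independent labeled examples.

A test distribution replaces $P_x$ by any $P'_x$, and the law of $u$ by any centered Gaussian. Point masses are allowed for $P'_x$, since the regression guarantee also holds at each test point (Xie et al., Lemma 2).

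**Risk metrics.** Write $\theta=B^\top\theta_w$ and $\sigma_u=|\theta_u|$, where $|\cdot|$ is the Euclidean norm. Under every test distribution, the best classifier based on $x$ is $f^*(x)=\operatorname{sign}(\theta^\top x)$. The in-distribution label noise is
$$\nu(x)=\Pr(y\ne f^*(x)\mid x)=\Phi(-|\theta^\top x|/\sigma_u).$$
Let $R_{\rm id}$ and $R_{\rm ood}$ denote 0–1 risks. For a learned classifier $f$, let $\operatorname{err}_f(x)=\Pr(f(x)\neq f^*(x))$, with the probability taken over training. Its excess risk is
$$\mathcal E(f)=\mathbb E R_{\rm id}(f)-R_{\rm id}(f^*)=\mathbb E_{x\sim P_x}[(1-2\nu(x))\operatorname{err}_f(x)].\tag{1}$$
The same identity holds out-of-distribution. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1 Models

Pre-training on unlimited unlabeled data recovers $AB$ and the row space of $B$ (Xie et al., Lemma 1 and its proof). After an invertible change of coordinates in $w$, we may take its output to be $(A,B)$.

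A *learner* is any measurable, possibly randomized, rule that outputs a classifier $\mathbb R^d\to\{\pm1\}$. It is not told the test distribution.

- A **baseline** $f_{\rm bs}$ sees the pairs $(x_i,y_i)$.
- An **aux-outputs learner** also sees $(A,B)$.
- A **full learner** also sees the $z_i$ and the exact in-distribution law of $(x,z)$.

The **harm** of $f$ relative to $f_{\rm bs}$ is
$$\eta=\sup\big(\mathbb ER_{\rm ood}(f)-\mathbb ER_{\rm ood}(f_{\rm bs})\big),$$
where the supremum is over all settings and test distributions. We call $f$ **harmless** if $\eta=0$. Taking point masses and letting the test covariance of $u$ tend to zero shows that
$$\eta=\sup_{\mathcal S,\ x:\,\theta^\top x\ne0}\big(\operatorname{err}_f(x)-\operatorname{err}_{f_{\rm bs}}(x)\big)_+.\tag{2}$$

## 3 Theoretical Analysis of Pre-Training for Classification

### 3.1 Harmless aux-outputs learners gain nothing

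**Intuition.** As $\theta^\top x'$ crosses zero, the correct label at $x'$ changes. A harmless learner must predict $+1$ at least as often as the baseline on one side, and at most as often on the other. The two frequencies therefore agree whenever $\theta^\top x'=0$. For $k\ge2$, these equalities determine the learner.

**Theorem 1.** *Let $k\ge2$, and let $f$ be an aux-outputs learner that is harmless relative to a baseline $f_{\rm bs}$. Then, for every setting and every test distribution,*
$$\mathbb ER_{\rm ood}(f)=\mathbb ER_{\rm ood}(f_{\rm bs}).$$
*Consequently $\mathcal E(f)\gtrsim\min\{1,\sqrt{d/n}\}$ in some setting with $\nu\ge1/4$ almost surely.*

### 3.2 With noiseless labels, a better rate forces nearly maximal harm

The next result allows a large harm budget and applies to full learners.

**Intuition.** For inputs on the moment curve, linear classifiers are polynomials. If the target is $p(t)$, pre-training may return the space $p(t)\cdot\operatorname{span}(1,t,t^2)$. This space contains $p(t)((t-j)^2-1/4)$, which reverses the label of the single integer $j$. A learner that corrects the baseline at $j$ for one of these targets spoils it for the other.

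**Theorem 2.** *Let $k\ge3$ and $d\ge5$. Suppose $\mathcal E(f_{\rm bs})\le\beta$ in every noiseless setting. Every full learner $f$ with harm $\eta<1-\beta$ has, in some noiseless setting,*
$$\mathcal E(f)\ge\frac{(1-\beta-\eta)^2}{42}\min\Big\{1,\frac dn\Big\}.$$

**Remark 1.** Suppose $d\le n$ and $\beta=o(1)$. If $f$ has error $o(d/n)$ uniformly over noiseless settings, then $\eta=1-o(1)$. By the usual VC bounds, this applies to empirical risk minimization on $w$ versus on $x$ whenever $k\log n\ll d\ll n/\log n$. The test distributions in the proof have densities and lie inside the training support.

See Appendix A for the proofs.

## 4 Unanimous In-N-Out: Using Every Consistent Teacher

Call a teacher $(\gamma_w,\gamma_z)$ *consistent* if $y_i(\gamma_w^\top w_i+\gamma_z^\top z_i)>0$ for all $i$. By the symmetry of $u$, a best fit to its pseudolabels on unlimited unlabeled data is the student
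$$\operatorname{sign}\big((\gamma_w+A^\top\gamma_z)^\top w\big).$$
This is the coefficient formula that Xie et al. obtain for regression. By Farkas' lemma, linear programming tells us whether the students of all consistent teachers agree.

> **Algorithm 1: Unanimous In-N-Out**
>
> 1. Train any baseline $f_{\rm bs}$.
> 2. Pre-train to obtain $(A,B)$, and form $\mathcal C=\operatorname{cone}\{y_i(Bx_i,z_i):i\le n\}$.
> 3. At a test input $x$, set $w=Bx$. If exactly one $s\in\{\pm1\}$ satisfies $s(w,Aw)\in\mathcal C$, predict $s$. Otherwise predict $f_{\rm bs}(x)$.

The algorithm has no tuning parameter and does not use $z$ at test time. It differs from an aux-outputs learner only in reading the $z_i$ of the labeled examples.

### 4.1 Auxiliary inputs make pre-training harmless and useful

**Intuition.** The true score is a consistent teacher, so unanimous predictions are correct. The difficulty is to show that they are made often enough.

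Dividing each example by its true score turns $\mathcal C$ into a convex hull. Because of $u$, some scores fall near zero, with random signs, and these examples become far-away points of the hull. After a linear change of coordinates, a batch of $O(k+m)$ such points approximates any given vector to half its length, using nonnegative coefficients. Repeating with fresh batches represents the vector at a geometrically summable cost (Lemma 2).

**Theorem 3.** *Let $f$ be the output of Algorithm 1, for any baseline and any setting.*

*(a) With probability one, $R_{\rm ood}(f)\le R_{\rm ood}(f_{\rm bs})$ for all test distributions simultaneously.*

*(b) For every $\kappa\in(0,1/2]$,*
$$\mathcal E(f)\le P_x\big(\nu(x)<\kappa\big)+\frac{6400\,(k+m)^{3/2}}{\kappa n}.$$

The first term vanishes for $\kappa=\Phi(-M)$ if $|\theta^\top x|\le M\sigma_u$ almost surely. More label noise improves the bound, provided that $z$ accounts for it.

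### 4.2 The exponents are optimal

**Theorem 4.**

*(a) Let $k\ge2$. There is a baseline with $\mathcal E(f_{\rm bs})\lesssim\sqrt{d/n}$ in every setting, for which the following holds. Every full learner with harm at most $e^{-7k}$ has, in some setting with $\nu\ge1/4$ almost surely,*
$$\mathcal E(f)\gtrsim\min\Big\{1,\sqrt{\frac dn},\frac{k^{3/2}}n\Big\}.$$

*(b) Let $k\ge3$ and $0<\kappa\le1/4$. For every baseline, every full learner with harm at most $1/4$ has, in some setting with $\nu\ge\kappa$ almost surely,*
$$\mathcal E(f)\gtrsim\min\Big\{1,\frac dn,\frac{k}{\kappa n}\Big\}.$$

**Remark 2.** For $m\le k$, the two parts of Theorem 3 together match Theorem 4(a) up to a universal constant, for all $n$ and $d$. Theorem 4(b) shows that the power of $1/\kappa$ cannot be reduced in a bound that is free of $d$.

## 5 Related Work

**Auxiliary and privileged information.** The model, the pre-training lemma and the student formula come from Xie et al. (2021). Vapnik and Vashist (2009) proposed that information available only in training can turn $n^{-1/2}$ rates into $n^{-1}$ rates. Xia and Wainwright (2024) give general in-distribution bounds for pseudolabeling with helper covariates, including for classification. Mani et al. (2025) determine when pseudolabels hurt in mean estimation. Our requirement is a comparison with the baseline at every test input.

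**Negative transfer.** Xu et al. (2025) prevent negative transfer in the sense of worst-case rates. Ruan et al. (2022) show that a representation chosen without information about the target can be harmful, using the freedom of labels outside the source support. Our representation is exactly right for every test distribution, and the harm occurs inside the support.

**Reliable prediction.** Predicting only where all consistent hypotheses agree goes back at least to Rivest and Sloan (1988). El-Yaniv and Wiener (2010) show that it has no distribution-free coverage guarantee for halfspaces. The obstruction is measured by the star number of Hanneke and Yang (2015). Theorem 2 uses such stars, but concerns learners that never abstain and may be substantially harmful.

For isotropic log-concave inputs, the disagreement bounds of Balcan and Long (2013) give abstention rate $k^{3/2}/n$ up to logarithms. The exponent $3/2$ also appears in Kabluchko's (2021) facet count for the isotropic Poisson zero cell. To our knowledge, Theorem 3 is the first bound of this order that is uniform over input densities. It replaces assumptions on their shape by one observed random coordinate in the score, and it has no logarithmic factor. That coordinate resembles the dither in one-bit sensing (Dirksen and Mendelson, 2021).

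**Techniques.** Theorem 1 uses the completeness argument of Halmos (1946). Lemma 1 is a truncated form of the Lewis (1978) position, or equivalently an M-functional of scatter (Maronna, 1976). One step of the iteration in Lemma 2 is a version of Maurey's sampling argument. Bounding the volume of an intersection of slabs by Šidák's inequality follows Gluskin (1989).

## 6 Discussion

**Independent noise.** Suppose independent symmetric noise $\epsilon$ of variance $\sigma^2$ is added inside the sign. It changes some training label with probability at most $n\sigma/\sigma_u$. Algorithm 1 then has harm at most $n\sigma/\sigma_u$, and the bound in Theorem 3(b) grows by at most this amount.

For Gaussian $\epsilon$, no useful learner is exactly harmless against every baseline. The sample laws under $\theta$ and $-\theta$ are then mutually absolutely continuous, so a constant baseline can never be overruled.

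**What the lower bounds leave open.** Theorem 1 concerns zero harm and learners that use unlabeled data only through $(A,B)$. Theorems 2 and 4 have neither restriction. Theorem 4(a) exhibits one rate-optimal baseline, and other baselines may be easier to improve. We have not determined the joint dependence on $k$, $m$ and $\kappa$. A learner tailored to one known test distribution faces a different problem.

## 7 Conclusion

The guarantee that pre-training never hurts under covariate shift does not carry over to classification for any aux-outputs learner that gains from it. Reading the auxiliary information on the labeled examples recovers the guarantee, with an optimal $k^{3/2}/n$ excess risk when $m\le k$ and the label noise is bounded below.

## A Proofs for Sections 3 and 4

For a distribution $Q$ on inputs, $\operatorname{err}_f(\mathcal S,Q)$ denotes the $Q$-average of $\operatorname{err}_f$ in the setting $\mathcal S$. The standard basis vectors are $\mathbf e_j$.

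### A.1 Harmless aux-outputs learners gain nothing

*Proof of Theorem 1.* Fix $A,B,C$ and a test input $x'$ with $Bx'\ne0$. Let $D(X,Y)$ be
$$\Pr(f(x')=1\mid X,Y)-\Pr(f_{\rm bs}(x')=1\mid X,Y),$$
averaged over all orderings of the $n$ examples. The averaging does not change its expectation. It suffices to show that $D(X,Y)=0$ for almost every $X$ and all $Y$, because $X$ has a density and inputs with $Bx'=0$ contribute no excess risk.

**Equality on the boundary.** Take $\sigma_u=1$ and set
$$G_\theta(X)=\mathbb E[D\mid X]=\sum_{Y\in\{\pm1\}^n}D(X,Y)\prod_{i=1}^n\Phi(y_i\theta^\top x_i).$$
This function is bounded, symmetric in the $x_i$, and continuous in $\theta$. Since $k\ge2$, the row space of $B$ contains $\alpha\ne0$ with $\alpha^\top x'=0$. It also contains $\alpha'$ with $\alpha'^\top x'>0$. By (2), $\mathbb EG_{t\alpha+s\alpha'}$ is nonnegative for $s>0$ and nonpositive for $s<0$. Hence $\mathbb EG_{t\alpha}=0$ for every $t$ and every $P_x$.

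**Removing the average over inputs.** Let $P_x$ be a mixture of uniform distributions on boxes $I_1,\dots,I_n$, with weights $\pi_1,\dots,\pi_n$. Then $\mathbb EG_{t\alpha}$ is a homogeneous polynomial in the weights that vanishes on the simplex, so it vanishes identically. Its coefficient of $\pi_1\cdots\pi_n$ gives $\int_{I_1\times\dots\times I_n}G_{t\alpha}=0$. The boxes are arbitrary, so $G_{t\alpha}=0$ almost everywhere. Using rational $t$ and continuity, almost every $X$ satisfies $G_{t\alpha}(X)=0$ for all $t$.

**Removing the average over labels.** Put $c_i=\alpha^\top x_i$. For almost every $X$, the $2^n$ subset sums of $c_1^2,\dots,c_n^2$ are distinct. As $t\to\infty$,
$$\prod_i\Phi(ty_ic_i)=\exp\Big(-\frac{t^2}2\Big(\sum_{i:\,y_ic_i<0}c_i^2+o(1)\Big)\Big).$$
These $2^n$ functions have distinct exponential rates, so they are linearly independent. Thus $D(X,Y)=0$ for all $Y$.

**The rate.** It remains to give the standard lower bound for a baseline. Let $P_x$ be uniform on sufficiently small balls of equal radius around $\mathbf e_1,\dots,\mathbf e_d$. Take $\sigma_u=1$ and $\theta\in\{\pm\tau\}^d$, where $\tau=c\min\{1,\sqrt{d/n}\}$. Each such $\theta$ lies in the row space of some $B$.

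For small $c$ we have $\nu\ge1/4$. Changing the sign of $\theta_j$ changes the law of the baseline's sample by KL divergence $O(n\tau^2/d)$, hence by total variation at most $1/2$. Averaged over $\theta$, the baseline therefore disagrees with $f^*$ on each ball with probability at least $1/4$. By (1), its average excess risk is $\gtrsim\tau$. ∎

### A.2 With noiseless labels, a better rate forces nearly maximal harm

*Proof of Theorem 2.* Set
$$\gamma=1-\beta-\eta,\qquad r=\lfloor(d-3)/2\rfloor\ge d/6,\qquad N=\lceil2(n+r)/\gamma\rceil\le3(n+r)/\gamma.$$
Identify $\theta\in\mathbb R^d$ with the polynomial $t\mapsto\theta^\top(1,t,\dots,t^{d-1})$. For $J\subset[N]$ of size $r$ and $j\in J$, define
$$p_J(t)=\prod_{i\in J}\big((t-i)^2-\tfrac14\big),\qquad p_{J,j}(t)=p_J(t)\big((t-j)^2-\tfrac14\big).$$
Both have degree at most $d-1$ and no integer roots. On $[N]$, the first is negative exactly on $J$, and the second exactly on $J\setminus\{j\}$.

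Let $Q_j$ be uniform on a ball around $(1,j,\dots,j^{d-1})$. Choose the balls small enough that each of these finitely many classifiers is constant on each ball. Let $P_x=N^{-1}\sum_jQ_j$. Choose $B_J$ of rank $k$ whose row space contains $p_J\cdot\operatorname{span}(1,t,t^2)$. The targets $p_J$ and $p_{J,j}$ define noiseless settings $\mathcal S_J$ and $\mathcal S_{J,j}$ with the same $(A,B_J,C,P_x)$.

Draw $(J,j)$ uniformly and put $I=J\setminus\{j\}$. Given $I$, the index $j$ is uniform on $[N]\setminus I$. In $\mathcal S_{J,j}$, the law of $(x,y)$ depends only on $I$. The baseline's errors on the $N$ balls therefore depend only on $I$, and their average is at most $\beta$. Their average outside $I$ is at most $\beta+r/N$. By (2),
$$\mathbb E_{J,j}\operatorname{err}_f(\mathcal S_{J,j},Q_j)\le\beta+r/N+\eta.$$

Use the same $(x_i,u_i)$ in $\mathcal S_J$ and $\mathcal S_{J,j}$. Everything the full learner sees is identical unless some $x_i$ lies in ball $j$, which has probability at most $n/N$. The two settings have opposite labels on that ball, so
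$$\mathbb E_{J,j}\operatorname{err}_f(\mathcal S_J,Q_j)\ge1-\beta-\eta-\frac{n+r}N\ge\frac\gamma2.$$
For some $J$, the error in $\mathcal S_J$ is therefore at least
$$\frac rN\cdot\frac\gamma2\ge\frac{\gamma^2r}{6(n+r)}\ge\frac{\gamma^2d}{6(6n+d)}\ge\frac{\gamma^2}{42}\min\Big\{1,\frac dn\Big\}.\qquad∎$$

### A.3 Auxiliary inputs make pre-training harmless and useful

We first choose coordinates in which the far-away points of the hull have isotropic directions.

**Lemma 1.** *Let $a\in\mathbb R^p$ have a density and a finite mean, and let $0<\lambda\le1/(2p)$. There is an invertible $G$ such that $b=Ga$ satisfies*
$$\mathbb E\Big[\min(1,|b|)\frac{bb^\top}{|b|^2}\Big]=\lambda I.$$

*Proof.* Let $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t>1$. On invertible matrices, consider the continuous function
$$\Psi(G)=\mathbb E\psi(|Ga|)-\lambda\log|\det G|.$$
Hyperplanes have probability zero. By compactness of the sphere, there is thus $\delta>0$ with $\Pr(|v^\top a|\ge\delta)\ge3/4$ for every unit $v$. Taking $v$ to be a top right singular vector of $G$ gives
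$$\Psi(G)\ge\tfrac34\log_+(\delta\|G\|)-\lambda\log|\det G|.$$
Since $p\lambda\le1/2$, this tends to infinity as $\|G\|\to\infty$. It also does so as $\det G\to0$. Hence $\Psi$ has a minimizer $G$.

Differentiate $\Psi((I+sH)G)$ at $s=0$. We have $t\psi'(t)=\min(1,t)$, so the integrand has bounded derivative for small $s$. We obtain
$$\mathbb E\big[\min(1,|b|)\,b^\top Hb/|b|^2\big]=\lambda\operatorname{tr}H$$
for every $H$, which is the claim. ∎

For a convex set $K$, define
$$\|a\|_K=\inf\{t>0:a/t\in K\text{ and }-a/t\in K\},\qquad\rho_K(a)=\min(1,\|a\|_K),$$
with $\inf\emptyset=\infty$. Both quantities decrease as $K$ grows. The next lemma is the main estimate.

**Lemma 2.** *Let $a,a_1,\dots,a_j\in\mathbb R^p$ be i.i.d. with a density and a finite mean. Independently, let $r_1,\dots,r_j$ be i.i.d. uniform on $[-1,1]$. Then $K=\operatorname{conv}\{a_i/r_i\}$ satisfies*
$$\mathbb E\rho_K(a)\le\frac{1280\,p^{3/2}}{j+1}.$$

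*Proof.* Let $F(N)$ be the same expectation when the number of points is Poisson with mean $N$. Suppose first that $N\ge160p^{3/2}$, and set
$$L=\lceil\log_2(128p^{3/2})\rceil\le10\sqrt p,\qquad\lambda=8L/N\le1/(2p).$$
The problem is invariant under invertible linear maps. By Lemma 1 we may assume that $\omega(a)=\min(1,|a|)$ satisfies $\mathbb E[\omega(a)aa^\top/|a|^2]=\lambda I$. Taking traces gives $\mathbb E\omega(a)=p\lambda$.

**Batches.** For $1\le\ell\le L$, batch $\ell$ consists of the points with
$$(\ell-1)\,\omega(a_i)/L<|r_i|\le\ell\,\omega(a_i)/L.$$
Write $q_i=a_i/r_i$ and $v_i=q_i/|q_i|$. In batch $\ell$ we have $|q_i|\ge L/\ell$. The directions in the different batches form independent Poisson processes with a common symmetric intensity $\Lambda$, and
$$\int vv^\top d\Lambda=(N\lambda/L)I=8I.$$
Thus $\Lambda$ has mass $8p$. Symmetry and Cauchy–Schwarz give, for every $\xi$,
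$$\int(v^\top\xi)_+v\,d\Lambda=4\xi,\qquad\int(v^\top\xi)_+^2\,d\Lambda=4|\xi|^2,\qquad\int(v^\top\xi)_+\,d\Lambda\le4\sqrt p\,|\xi|.\tag{3}$$

**Approximating one vector.** Fix a unit vector $\xi$. Put $\xi_0=\xi$ and
$$\xi_\ell=\xi_{\ell-1}-\frac14\sum_{i\in\text{batch }\ell}(v_i^\top\xi_{\ell-1})_+v_i.$$
A Poisson sum $\sum_i h(v_i)$ has mean $\int h\,d\Lambda$ and total variance $\int|h|^2d\Lambda$. By (3), given the earlier batches, $\xi_\ell$ has mean zero and second moment $|\xi_{\ell-1}|^2/4$. Hence $\mathbb E|\xi_\ell|^2=4^{-\ell}$.

Summing the recursion gives $\xi=\sum_ic_iq_i+\xi_L$, where $c_i=(v_i^\top\xi_{\ell-1})_+/(4|q_i|)\ge0$ for $i$ in batch $\ell$. The total weight $c(\xi)=\sum_ic_i$ satisfies
$$\mathbb Ec(\xi)\le\sum_{\ell\ge1}\frac{\ell}{4L}\cdot4\sqrt p\cdot2^{-(\ell-1)}=\frac{4\sqrt p}L.\tag{4}$$

**Absorbing the remainder.** Let $\mathcal G$ be the event that all $2p$ starting vectors $\xi=\pm\mathbf e_i$ satisfy
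$$|\xi_L|\le\frac1{2\sqrt p}\qquad\text{and}\qquad c(\xi)\le\frac{64p^{3/2}}L.$$
Markov's inequality gives $\Pr(\mathcal G^c)\le8p^24^{-L}+1/8\le1/4$.

For any unit $\Delta$, one of these starting vectors has $\Delta^\top\xi\ge1/\sqrt p$. On $\mathcal G$ its coefficients satisfy $\sum_ic_i\Delta^\top q_i\ge1/(2\sqrt p)$, so
$$\max_i\Delta^\top q_i\ge R:=L/(128p^2).$$
Thus on $\mathcal G$ the hull $K$ contains the centered ball of radius $R$, and every unit $\xi$ lies in $(c(\xi)+|\xi_L|/R)K$. Apply this to $\xi$ and $-\xi$, using (4) and $2^{-L}/R\le\sqrt p/L$. We get
$$\mathbb E[\|\xi\|_K\mathbf 1_{\mathcal G}]\le10\sqrt p/L.$$
The fresh point $a$ is independent of $K$, and $10\sqrt p/L\ge1$. Therefore
$$\mathbb E[\rho_K(a)\mathbf 1_{\mathcal G}]\le\mathbb E\min\Big(1,\frac{10\sqrt p}L|a|\Big)\le\frac{10\sqrt p}L\,p\lambda=\frac{80p^{3/2}}N.$$

**Removing the failure event.** A Poisson sample of mean size $2N$ is the union of two independent samples of mean size $N$. Use the hull of the first when its event $\mathcal G$ holds, and the hull of the second otherwise. This gives
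$$F(2N)\le80p^{3/2}/N+F(N)/4\qquad\text{for }N\ge160p^{3/2}.$$
The bound $F(N)\le320p^{3/2}/N$ is trivial for $N\le320p^{3/2}$. The recursion extends it to all $N$ by doubling.

Finally, a Poisson variable of mean $(j+1)/2$ is at most $j$ with probability at least $1/2$. By monotonicity, the expectation for $j$ points is at most $2F((j+1)/2)$. ∎

*Proof of Theorem 3.* **(a)** Since $C$ has rank $m$, the true score is the linear function
$$(w,z)\mapsto\theta_w^\top w+\theta_u^\top C^+(z-Aw),$$
where $C^+$ is a left inverse of $C$. Almost surely it is positive on every generator of $\mathcal C$, and so on $\mathcal C\setminus\{0\}$. If $w\ne0$ and $s(w,Aw)\in\mathcal C$, it follows that $s\,\theta_w^\top w>0$. If $w=0$, the algorithm uses the baseline. Every departure from the baseline is therefore to $f^*(x)$, which is optimal under every test distribution.

**(b)** The case $\sigma_u=0$ is trivial, so rescale to $\sigma_u=1$. Write $u=(g,\tilde u)$ in an orthonormal basis whose first vector is $\theta_u$. Set
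$$p=k+m-1,\qquad a=(w,\tilde u)\in\mathbb R^p,\qquad\mu=\theta_w^\top w,\qquad r=\mu+g,$$
and let $K=\operatorname{conv}\{a_i/r_i:i\le n\}$.

**Reduction to the hull.** Consider a test input with $\mu\ne0$. Suppose that $(w,0)/\mu=\sum_i\lambda_ia_i/r_i$ with convex weights $\lambda_i$. Then
$$\frac{((w,0),\mu)}{\mu}=\sum_i\frac{\lambda_i}{|r_i|}\,y_i\,(a_i,r_i).$$
The map $(a,r)\mapsto(w,z)$ is linear and sends $((w,0),\mu)$ to $(w,Aw)$. So $\operatorname{sign}(\mu)(w,Aw)\in\mathcal C$, and the algorithm predicts $f^*(x)$.

A wrong prediction therefore requires $|\mu|\le\|(w,0)\|_K$. Also $1-2\nu(x)=\Pr(|g|\le|\mu|\mid x)\le\min(1,|\mu|)$. The excess loss at $x$ is thus at most
$$\rho_K((w,0))\le\rho_K((w,\tilde u))+\rho_K((w,-\tilde u)),$$
where the inequality follows from the convexity of $K$. Let $\Omega=\{\nu(x)\ge\kappa\}$ and $\pi=\Pr(\Omega)$, which we may assume is positive. By the symmetry of $\tilde u$,
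$$\mathcal E(f)\le1-\pi+2\pi\,\mathbb E[\rho_K(a)\mid\Omega].\tag{5}$$

**Extracting uniform scores.** Define $M\geq 0$ by $\Phi(-M)=\kappa$, so that $\Omega=\{|\mu|\le M\}$. Let $b=1/(1+M)$, and let $\phi$ be the standard normal density. Since $t^2/2\ge t-1/2$,
$$\kappa=\phi(M)\int_0^\infty e^{-Mt-t^2/2}\,dt\le\sqrt e\,b\,\phi(M).$$
On $\Omega$, the conditional density of $r$ given $a$ is, throughout $[-b,b]$, at least
$$\phi(M+b)\ge\phi(M)/e\ge0.4\kappa/(2b).$$
We can therefore mark training examples independently, each with overall probability $0.4\kappa\pi$, so that marked examples have the following law. The vector $a_i$ is distributed as $a$ given $\Omega$, and $r_i/b$ is independent of it and uniform on $[-1,1]$.

Let $K'$ be the hull of the marked points $a_i/(r_i/b)$. Since $K\supseteq K'/b$ and $b\le1$, we have $\rho_K\le\rho_{K'}$. The number $j$ of marked examples is binomial, so $\mathbb E[1/(j+1)]\le1/(0.4\kappa\pi n)$. Lemma 2 gives
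$$\mathbb E[\rho_K(a)\mid\Omega]\le\frac{3200\,p^{3/2}}{\kappa\pi n}.$$
Substituting into (5) completes the proof. ∎

### A.4 The exponents are optimal

We use four standard facts.

- **Šidák's inequality.** A centered Gaussian vector satisfies $\Pr(|G_i|<t_i\text{ for all }i)\ge\prod_i\Pr(|G_i|<t_i)$.
- **Urysohn's inequality.** The spherical average of the support function of a convex body is at least the radius of the ball with the same volume.
- **Gaussian concentration.** For $G\sim N(0,I_q)$, $\Pr(|G|>\sqrt q+t)\le e^{-t^2/2}$.
- **The VC inequality.** For a class of VC dimension $O(d)$, let $V$ be the largest absolute difference between empirical and true risk. Then $\mathbb EV\lesssim\sqrt{d/n}$ and $\Pr(V>\mathbb EV+t)\le e^{-2nt^2}$.

*Proof of Theorem 4(a).* Put $q=k-1$ and $c_0=1/800$.

**The baseline.** Apply the VC inequality to homogeneous halfspaces together with the constant $+1$. Choose a universal $c_1\ge1$ such that
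$$\Pr(V>c_1\sqrt{d/n})\le\delta:=c_0148^{-d}/4.$$
The baseline outputs an empirically best halfspace if its training error is more than $3c_1\sqrt{d/n}$ below that of the constant. Otherwise it outputs the constant. Its excess risk is at most $3c_1\sqrt{d/n}+2\mathbb EV\lesssim\sqrt{d/n}$. In any setting where the constant has excess risk at most $\sqrt{d/n}$, it outputs the constant with probability at least $1-\delta$.

**The settings.** For a sufficiently small universal $c_2>0$, let
$$\mu=c_2\min\{1,\sqrt{d/n},q^{3/2}/n\},\qquad R=600\mu/\sqrt q,\qquad s=R/(3\sqrt q).$$
Let $x$ have independent coordinates. The first, $t$, is uniform on $[1,2]$, and the others are standard Gaussian. Let $w=(t,v)$ be the first $k$ coordinates.

For $\Delta\in\mathbb R^q$ with $|\Delta|\le R$, the setting $\mathcal S_\Delta$ has $\theta_w=(-\mu,\Delta)$ and a fixed unit $\theta_u$. All these settings share $(A,B,C,P_x)$. In each of them, the constant has excess risk at most $\mathbb E|\theta^\top x|\le2\mu+R\le\sqrt{d/n}$. In $\mathcal S_0$ we have $f^*=-1$, $\nu\ge1/4$ and $1-2\nu\ge\mu/2$ on the support.

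Draw the $(x_i,u_i)$, the learner's random seed and a fresh input $x'$ once, and use them in all settings. Let $f_\Delta$ be the learner's output in $\mathcal S_\Delta$. Put $r_i=-\mu t_i+\theta_u^\top u_i$ and
$$Z=\{\Delta:|\Delta|\le R,\ |\Delta^\top v_i|<|r_i|\text{ for all }i\}.$$
This set is convex and symmetric. Each $\Delta\in Z$ produces the same training labels as $0$, so $f_\Delta=f_0$.

**The volume of $Z$.** The function $\chi(h)=-\log(2\Phi(h)-1)$ has a finite integral $c_3$ over $(0,\infty)$. Each $|r_i|$ is independent of $v_i$ and has density at most one. Hence
$$\mathbb E\sum_i\chi\Big(\frac{|r_i|}{s|v_i|}\Big)\le c_3ns\sqrt q\le200c_2c_3q\le q/2.$$
With probability at least $1/2$, the sum is at most $q$. On that event, Šidák's inequality and Gaussian concentration show that the $N(0,s^2I_q)$ measure of $Z$ is at least $e^{-q}-e^{-2q}\ge e^{-2q}$. So $\operatorname{vol}Z\ge(2\pi s^2)^{q/2}e^{-2q}$.

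The ball of radius $R$ has volume at most $(2\pi eR^2/q)^{q/2}$. If $\Pi$ is the uniform distribution on this ball, then
$$\Pi(Z)\ge(3e^{5/2})^{-q}\ge37^{-q}.\tag{6}$$

**Many consistent settings reverse the test label.** Suppose (6) holds. By Urysohn's inequality, the support function of $Z$ has spherical average at least $R/37$. It is at most $R$, so it is at least $R/74$ on a fraction at least $1/74$ of the sphere. Independently of the direction of $v'$, the Paley–Zygmund inequality gives $|v'|\ge\sqrt q/2$ with probability at least $3/16$.

Since $R\sqrt q/148>4\mu$, there is an event $\mathcal H$ of probability at least $\frac12\cdot\frac1{74}\cdot\frac3{16}\ge c_0$ on which (6) holds and some $\Delta^*\in Z$ has $\Delta^{*\top}v'>4\mu$. On $\mathcal H$, the set $\{\Delta\in Z:\Delta^\top v'>2\mu\}$ contains
$$\tfrac12\Delta^*+\tfrac12\{\Delta\in Z:\Delta^\top v'\ge0\}.$$
Its $\Pi$-measure is therefore at least $2^{-q-1}37^{-q}\ge148^{-q}$.

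**Applying the harm bound.** When $\Delta^\top v'>2\mu$, the optimal label of $x'$ in $\mathcal S_\Delta$ is $+1$. For such $x'$, (2) gives $\Pr(f_\Delta(x')=-1\mid x')\le\delta+\eta$. Therefore
$$\begin{aligned}\Pr(f_0(x')=-1,\ \mathcal H)&\le148^q\int\Pr\big(f_\Delta(x')=-1,\ \Delta^\top v'>2\mu\big)\,d\Pi(\Delta)\\&\le148^q(\delta+e^{-7k})\le c_0/2.\end{aligned}$$
So $\Pr(f_0(x')=+1)\ge c_0/2$, and (1) gives $\mathcal E(f)\ge c_0\mu/4$ in $\mathcal S_0$. ∎

*Proof of Theorem 4(b).* Let $D=\min\{d,n,\lfloor k/3\rfloor\lfloor1/\kappa\rfloor\}$. Split $[D]$ into at most $\lfloor k/3\rfloor$ blocks, each of size at most $1/\kappa$.

Put mass $1/(32n)$ at each of $\mathbf e_1,\dots,\mathbf e_D$, and the remaining mass at $0$. Obtain $P_x$ by spreading each atom uniformly over a ball of radius $\delta$, and let $Q_j$ be the component at $\mathbf e_j$. Below, $o(1)$ refers to $\delta\to0$ and is uniform over the finitely many targets used.

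Take $\sigma_u=1$ and define $M>0$ by $\Phi(-M)=3\kappa/2$. For $s\in\{\pm1\}^D$, let $\theta_s=M\sum_is_i\mathbf e_i$. Obtain $\theta_{s,j}$ from $\theta_s$ by multiplying each coordinate $i$ in the block of $j$ by $2(i-j)^2-1$. This multiplier is $-1$ at $j$ and at least $1$ elsewhere.

For fixed $s$, all these targets lie in the span of the at most $k$ vectors
$$\sum_{i\in\text{block}}s_i\,i^h\,\mathbf e_i,\qquad h=0,1,2.$$
They thus define settings $\mathcal S_s$ and $\mathcal S_{s,j}$ with the same $(A,B_s,C,P_x)$. For small $\delta$, the setting $\mathcal S_s$ has $\nu\ge\kappa$ almost surely.

Use the same $(x_i,u_i)$ in $\mathcal S_s$ and $\mathcal S_{s,j}$. At $\delta=0$, a label can differ in only two ways. Either the input is $\mathbf e_j$, or it lies in the block of $j$ and its label is flipped by $u$ in $\mathcal S_s$. The samples therefore differ with probability at most
$$\tau=\frac1{32}\Big(1+\frac1\kappa\cdot\frac{3\kappa}2\Big)+o(1)=\frac5{64}+o(1).$$
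The optimal labels on $Q_j$ are opposite in the two settings. Applying (2) in $\mathcal S_{s,j}$ gives
$$\begin{aligned}\operatorname{err}_f(\mathcal S_s,Q_j)&\ge1-\operatorname{err}_f(\mathcal S_{s,j},Q_j)-\tau\\&\ge1-\operatorname{err}_{f_{\rm bs}}(\mathcal S_{s,j},Q_j)-\eta-\tau\\&\ge\operatorname{err}_{f_{\rm bs}}(\mathcal S_s,Q_j)-\eta-2\tau.\end{aligned}$$

Changing $s_j$ changes the law of the baseline's sample by at most $1/32+o(1)$ in total variation. Its error on $Q_j$, averaged over $s$, is thus at least $31/64-o(1)$. Since $\eta\le1/4$, the corresponding average for $f$ is at least $5/64-o(1)$.

Finally, $1-2\nu\ge1/4-o(1)$ on each $Q_j$. By (1), for small $\delta$ some $\mathcal S_s$ has
$$\mathcal E(f)\gtrsim\frac Dn\gtrsim\min\Big\{1,\frac dn,\frac k{\kappa n}\Big\}.\qquad∎$$
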